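# Soft cutting planes for convex stochastic optimization in small dimension: optimal sample complexity on every convex body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimization of a convex expectation over a convex body $Q\subset\mathbb R^n$ from stochastic subgradients. The minibatched ellipsoid method needs no Lipschitz constant for this task, but it makes $\widetilde O(n^2\sigma^2D^2/\varepsilon^2)$ oracle calls, where $\sigma$ is the noise level and $D$ is the diameter of $Q$. We show that the correct coefficient of $\varepsilon^{-2}$ is determined by the Gaussian width $w$ and the diameter $\nu$ of $Q$ in the metric of the noise covariance. Our method finds an $(\varepsilon,\beta)$-solution with $O\big((w^2+\nu^2\ln(10/\beta))/\varepsilon^2\big)+\widetilde O(n\nu/\varepsilon+n)$ calls. The objective need not be Lipschitz, and the noise needs only a covariance bound. The first term is optimal up to an absolute constant for every body and every covariance bound. It can be smaller than $\sigma^2D^2/\varepsilon^2$ by a factor of order $n/\ln n$. The theorem also covers covariances that vary with the query point within a given family. Only oracle calls are counted, and we do not claim that the method is computationally efficient.

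**Keywords:** stochastic optimization, convex optimization, cutting-plane method, Gaussian width, heavy tails, minibatching.

## Introduction

Fitting a model to data usually amounts to minimizing a risk $f(x)=\mathbb E_\xi f(x,\xi)$ over a set $Q\subset\mathbb R^n$ of parameters. The law of $\xi$ is unknown, and each new example supplies one stochastic subgradient. A random point $\hat x\in Q$ is an $(\varepsilon,\beta)$-*solution* if $\mathbb P\{f(\hat x)-f_*>\varepsilon\}\le\beta$, where $f_*=\min_Qf$.

Stochastic gradient descent takes about $(L^2+\sigma^2)D^2/\varepsilon^2$ oracle calls [Nemirovski et al., 2009]. Here $L$ is the Lipschitz constant of $f$, $\sigma^2$ bounds the variance of the oracle, and $D$ is the Euclidean diameter of $Q$. This is slow for a steep objective even when the noise is small.

Cutting-plane methods remove $L$ at the price of a factor depending on the dimension. For light-tailed noise, the ellipsoid method of [Gladin, Zaynullina, 2020] uses $\widetilde O(n^2)$ minibatches of size $\widetilde O(\sigma^2D^2/\varepsilon^2)$. Vaidya's method lowers their number to $\widetilde O(n)$ [Gladin et al., 2022]. Building on [Sidford, Zhang, 2023], the paper [Marsden et al., 2025] obtains $\widetilde O(n+n\sigma^2D^2/\varepsilon^2)$ calls under a variance bound. It also obtains $\widetilde O(n+ns^2D^2/\varepsilon^2)$ calls when each one-dimensional marginal of the noise is at most $s$ with high probability. For Lipschitz objectives and heavy tails, sharp Euclidean statistical rates are proved in [Zhang et al., 2026], with the term $L^2D^2/\varepsilon^2$ still present.

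The leading terms of these bounds depend on $Q$ only through its diameter. More is known for linear problems. With Gaussian noise their minimax error is governed by the Gaussian width of $Q$ [Yang, Yuan, 2026], and chaining gives Gaussian-width bounds for mean estimation from heavy-tailed independent data [Bartl, Mendelson, 2025].

We prove that, up to lower-order terms, an arbitrary convex objective with heavy-tailed noise is no harder than a linear objective with Gaussian noise on the same body. The difficulty is that the subgradient and its error are never observed separately, and either may be very large. Our method combines a soft version of the centre-of-gravity method, which absorbs the subgradients, with two entropic potentials, which absorb the noise. Minibatches of random size decide when to cut. The lower-order terms are nearly linear in $n$, so the result is strongest in small dimension or at high accuracy.

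## Problem statement and results

Consider the problem
$$\min_{x\in Q}\big\{f(x):=\mathbb E_\xi f(x,\xi)\big\}.\tag{1}$$
The set $Q\subset\mathbb R^n$ is compact and convex with nonempty interior, and we place its centroid at the origin. The function $f$ is convex and continuous on $Q$, and $\max_Qf-f_*\le B$.

Calls at $x\in\operatorname{int}Q$ return independent copies of a vector $g(x,\xi)$ such that
$$\mathbb E\,g(x,\xi)=s(x)\in\partial f(x),\qquad \operatorname{Cov}g(x,\xi)=C(x)\in\mathcal S.\tag{2}$$
Here $\mathcal S$ is a known compact convex family of positive semidefinite matrices that contains a positive definite one. Function values are not available. Write $\|\cdot\|$ for the Euclidean norm, $\|u\|_C^2=u^\top Cu$, and $\gamma$ for a standard Gaussian vector. Put
$$\nu=\max_{C\in\mathcal S}\ \max_{x,y\in Q}\|x-y\|_C,\qquad \ell=\ln(10/\beta).$$

We prove (Theorem 1) that an $(\varepsilon,\beta)$-solution of (1) can be found with
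$$N=O\Big(\frac{W^2}{\varepsilon^2}+\frac{n\nu}{\varepsilon}\Lambda^{5/2}+n\Lambda^4\Big),\qquad \Lambda=\ell+\ln n+\ln\Big(1+\frac{B+W}{\varepsilon}\Big),\tag{3}$$
oracle calls. The constant in $O(\cdot)$ is absolute, and $\widetilde O(\cdot)$ hides logarithmic factors. The number $W$ is any *admissible width* in the sense of Definition 1 below. In particular, the following values are admissible.

| Case | Assumption | $W$ |
|---|---|---|
| (a) | $\mathcal S=\{C:0\preceq C\preceq\Sigma\}$ | $O(w+\nu\sqrt\ell)$, where $w=\mathbb E\max_{x\in Q}\langle\Sigma^{1/2}\gamma,x\rangle$ |
| (b) | $\operatorname{tr}C\le\sigma^2$ for all $C\in\mathcal S$ | $\sigma D+\nu\sqrt\ell$ |
| (c) | $Q$ is a polytope with $M$ vertices, $\mathcal S$ is arbitrary | $\nu\sqrt{\ln M+\ell}$ |

Case (a) is the main one. For every $Q$ and $\Sigma$, Theorem 2 gives the lower bound $\Omega((w^2+\nu^2\ell)/\varepsilon^2)$ when $\beta\le10^{-3}$ and $B\ge10^3\varepsilon$. Under these conditions the minimax number of calls is therefore
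$$\Theta\Big(\frac{w^2+\nu^2\ln(1/\beta)}{\varepsilon^2}\Big)\qquad\text{whenever}\quad \varepsilon\le\min\Big\{\frac{W^2}{n\nu\Lambda^{5/2}},\ \frac{W}{\sqrt n\,\Lambda^2}\Big\}.$$

One always has $2w\le\min\{D\sqrt{\operatorname{tr}\Sigma},\ \nu\sqrt n\}$. So (3) is at most $\widetilde O(n+n\nu^2/\varepsilon^2)$, which is the isotropic rate of [Marsden et al., 2025], now with no tail condition. The gain can be polynomial. For the unit $\ell_1$-ball and $\Sigma=I$ we have $w^2\le2\ln 2n$, whereas $D^2\operatorname{tr}\Sigma=n\nu^2=4n$.

The assumption of [Gladin, Zaynullina, 2020] is $\mathbb E\exp(\|g-s\|^2/\sigma^2)\le e$. By Jensen's inequality it falls under case (b), with $\nu\le\sigma D$. Thus (3) contains their setting and removes the factor $n^2$ from their leading term.

We do not claim that the last two terms of (3) are optimal. In particular, we do not settle the question of [Marsden et al., 2025] whether $\widetilde O(n+\sigma^2D^2/\varepsilon^2)$ calls always suffice.

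## Proof of convergence

The complexity measure expresses how well the points of $Q$ can be represented, without bias, by random vectors that carry little information.

**Definition 1.** A number $W$ is an *admissible width* if the following holds for every finite $X\subset Q$. There are a finitely supported probability measure $\pi$ on $\mathbb R^n$ and probability measures $\rho_x$, $x\in X$, such that $\int u\,d\rho_x=x$ and each $\rho=\rho_x$ satisfies
$$\mathrm{KL}(\rho\,\|\,\pi)\le4\ell,\qquad \int\|u\|_C^2\,d\rho\le W^2/\ell\quad\text{for all }C\in\mathcal S.\tag{4}$$

By Jensen's inequality $\|x\|_C\le W/\sqrt\ell$ on $Q$, so $\nu\sqrt\ell\le2W$.

**Normalization.** Let $\Sigma_0$ maximize the determinant on $\mathcal S$. First-order optimality gives $\operatorname{tr}(\Sigma_0^{-1}C)\le n$ for all $C\in\mathcal S$. The substitution $x\mapsto\Sigma_0^{1/2}x$ preserves $\nu$ and $W$. In the algorithm and its analysis we may therefore assume
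$$I\in\mathcal S,\qquad \operatorname{tr}C\le n\ \ (C\in\mathcal S),\qquad \|x-y\|\le\nu\ \ (x,y\in Q).\tag{5}$$

**Parameters.** Let $\kappa=10^{-4}$ and $c_0=100\kappa^{-4}$. We make no attempt to optimize constants. Put
$$T=\Big\lceil c_0\Big(\frac{W^2}{K\varepsilon^2}+\frac{n\nu}{\varepsilon}K^{3/2}+nK^3\Big)\Big\rceil,$$
where $K$ is the least integer with $K\ge\Lambda$ and $K\ge8(\ell+\ln 2T)$. Since $\ln T\le3\ln K+O(\Lambda)$, we have $K=O(\Lambda)$. Further put
$$\lambda=\frac{\varepsilon T}{10nK},\qquad \eta=\sqrt{T/K},\qquad \alpha=\frac{W\eta}{\ell},\qquad \tau=18\sqrt{Kn},\qquad \delta=e^{-K}.$$
These choices give
$$\kappa\lambda\ge\varepsilon,\qquad \delta B\le\frac{\varepsilon}{10n}\le\frac{\kappa^2\lambda}{\sqrt T},\qquad K\tau^2\le\eta^2,\qquad W\eta\le\frac{\varepsilon T}{\sqrt{c_0}}.\tag{6}$$

**The potential.** Choose a finite $X\subset Q$ whose convex hull contains $(1-\delta)Q$. Take $\pi$ and $\rho_x$ from Definition 1, and let $\mathcal R$ be the convex hull of the measures $\rho_x$. By convexity every $\rho\in\mathcal R$ satisfies (4). Every point of $(1-\delta)Q$ is the mean of some $\rho\in\mathcal R$.

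The method maintains a convex function $L_t$ on $Q$ and a function $S_t$ on the support of $\pi$, starting from $L_0=S_0=0$. Define
$$A_t(v)=\lambda\ln\int_Qe^{(\langle v,x\rangle-L_t(x))/\lambda}\frac{dx}{\operatorname{vol}Q},$$
$$F_t(z)=\max_{\rho\in\mathcal R}\Big\{\int\big(\langle z,u\rangle+\alpha S_t(u)\big)d\rho-\alpha\,\mathrm{KL}(\rho\,\|\,\pi)\Big\},\qquad G(y)=\mathbb E\,F_0(y+\eta\gamma),$$
$$U_t=\min_{y,z}\big\{A_t(-y-z)+G(y)+F_t(z)\big\}.$$

The three functions are convex and differentiable. For $F_t$ this holds because the maximizer is unique, and its mean is the gradient. By Jensen's inequality $A_t$ is bounded below and $G\ge F_0$. Also $F_t(z)\ge\max_{x\in(1-\delta)Q}\langle z,x\rangle-\mathrm{const}$. Hence the minimum is attained. Let $(y_t,z_t)$ be the minimizer of least norm. Then
$$x_t:=\nabla A_t(-y_t-z_t)=\nabla G(y_t)=\nabla F_t(z_t).\tag{7}$$

Thus $x_t$ is the mean of the log-concave density
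$$p_t(x)\propto e^{-(\langle y_t+z_t,x\rangle+L_t(x))/\lambda}\quad\text{on }Q,$$
and so $x_t\in\operatorname{int}Q$. It is also the mean of the maximizer $\rho_t$ in $F_t(z_t)$. Let $H_t$ be the covariance of $p_t$, and write $s_t=s(x_t)$, $C_t=C(x_t)$.

A *minibatch gradient of size $b$* is the average of $b$ fresh calls. Given $K$ vectors, consider for each one the smallest ball centred at it that contains more than half of them. The *anchor* is the vector whose ball is smallest. Finally, let $\psi(r)=\operatorname{sign}(r)\ln(1+|r|+r^2/2)$. This function is odd and satisfies $e^{\psi(r)}\le1+r+r^2/2$.

> **Algorithm 1. Soft cutting planes with random minibatches.**
>
> For $t=0,\dots,T-1$, with all calls made at the point $x_t$ from (7):
>
> 1. Draw $i_t$ uniformly from $\{1,\dots,T\}$. Set $\theta_t=\kappa\lambda\sqrt{i_t/T}$ and $b_t=\lceil\nu^2/(\kappa\theta_t)^2\rceil$.
> 2. *Test.* Draw $K$ minibatch gradients of size $b_t$. If more than half of them have $\|\cdot\|_{H_t}\ge\theta_t$, make a cut step. Otherwise make a gradient step.
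> 3. *Cut step.* Let $\hat s_t$ be the anchor of the test vectors. Draw another minibatch gradient $g_t$ of size $b_t$. If $\|g_t-\hat s_t\|\le9\sqrt{n/b_t}$, *accept* it and set
> $$L_{t+1}(x)=L_t(x)+(\lambda/\theta_t)\langle g_t,x-x_t\rangle_+.$$
> Otherwise set $L_{t+1}=L_t$. In both cases $S_{t+1}=S_t$.
> 4. *Gradient step.* Let $\hat s_t$ be the anchor of $K$ fresh calls. Draw a minibatch gradient $g_t$ of size $K$. Put $m_t=g_t$ if $\|g_t-\hat s_t\|\le12\sqrt{Kn}$, and $m_t=\hat s_t$ otherwise. With $d_t=g_t-m_t$ and $\psi_t(u)=\psi(-\langle d_t,u\rangle/\alpha)$, set
> $$L_{t+1}(x)=L_t(x)+\langle m_t,x\rangle,\qquad S_{t+1}=S_t+\psi_t.$$
>
> Output the average of the points $x_t$ over the gradient steps. Output $0$ instead if there are no such steps, or as soon as the number of calls would exceed $6KT$.

Several ingredients are borrowed. The function $A_t$ combines the centre-of-gravity method [Levin, 1965] with the entropic barrier [Bubeck, Eldan, 2015]. The anchor comes from [Nemirovski, Yudin, 1983], and $\psi$ comes from [Catoni, 2012]. Relative entropy is paired with truncated losses in [Catoni, Giulini, 2017] and, in an online form close to $F_t$, in [Zhang et al., 2026]. Its link with chaining appears in [Audibert, Bousquet, 2007]. Gaussian smoothing of a potential follows [Abernethy et al., 2014].

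We use four known facts.

**Fact 1** (majorizing measures [Talagrand, 2005]). There is an absolute constant $c_1$ such that every finite $X\subset\mathbb R^n$ has subsets $X_j$, $j\ge0$, with $|X_j|\le2^{2^j}$ and
$$\sum_j2^{j/2}\operatorname{dist}(x,X_j)\le c_1\,\mathbb E\max_{x'\in X}\langle\gamma,x'\rangle\quad\text{for all }x\in X.$$

**Fact 2** ([Lovász, Vempala, 2007], Section 5). Let $Z$ be a real log-concave random variable with mean $0$ and variance $a^2>0$. Then its density is at most $1/a$, $\mathbb P\{Z\ge0\}\ge1/e$, and $\mathbb P\{|Z|>ra\}\le e^{1-r}$.

It follows that $\mathbb E|Z|^k\le e\,k!\,a^k$ and $\mathbb P\{Z\ge a/10\}\ge1/4$. Therefore
$$\ln\mathbb Ee^{Z}\le6a^2\ \text{ if }a\le\tfrac12,\qquad \ln\mathbb Ee^{-Z_+}\le-\tfrac1{50}\ \text{ if }a\ge1.\tag{8}$$

**Fact 3** ([Csiszár, 1975]). If $\rho_*$ minimizes $\mathrm{KL}(\cdot\|\pi')$ over a convex set of probability measures, then every $\rho$ in that set satisfies $\mathrm{KL}(\rho\|\pi')\ge\mathrm{KL}(\rho\|\rho_*)+\mathrm{KL}(\rho_*\|\pi')$.

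**Fact 4.** Let $(Y_t)$ be a finite adapted sequence, and let $\mathbb E_t$ denote expectation given the past. Each of the following inequalities holds with probability at least $1-e^{-\ell}$.

- (i) If $\mathbb E_te^{Y_t}\le1$, then $\sum Y_t\le\ell$.
- (ii) If $0\le Y_t\le R$, then $\sum Y_t\le2\sum\mathbb E_tY_t+R\ell$.
- (iii) If $0\le Y_t\le R$, then $\sum Y_t\ge\frac12\sum\mathbb E_tY_t-R\ell$.
- (iv) If $\mathbb E_tY_t=0$, $|Y_t|\le R$ and $\sum\mathbb E_tY_t^2\le V$, then $\sum Y_t\le\sqrt{2V\ell}+\frac23R\ell$.

Part (i) is Markov's inequality. Parts (ii) and (iii) follow from it because $e^r\le1+2r$ and $e^{-r}\le1-r/2$ on $[0,1]$. Part (iv) is the inequality of [Freedman, 1975].

We begin by justifying the table.

**Lemma 1.** *The values of $W$ listed in cases (a), (b) and (c) are admissible.*

*Proof.* Fix a finite $X\subset Q$. Recall that $0\in Q$.

(a) Change variables so that $\Sigma=I$. Take the sets $X_j$ from Fact 1, enlarged so that $X_j=X$ for all large $j$. Let $\Pi_jx$ be a point of $X_j$ nearest to $x$, and let $j_0$ satisfy $\ell\le2^{j_0}<2\ell$. Put $v_{j_0}=\Pi_{j_0}x$ and $v_j=\Pi_jx-\Pi_{j-1}x$ for $j>j_0$. Then $x=\sum_{j\ge j_0}v_j$ and
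$$\sum_j2^{j/2}\|v_j\|\le W:=3c_1w+2\nu\sqrt\ell.$$

For $v_j\ne0$ set $q_j=\ell\|v_j\|/(2^{j/2}W)$ and $u_j=v_j/q_j$. We have $\sum2^jq_j\le\ell$, and hence $\sum q_j\le1$. Let $\rho_x$ put mass $q_j$ at $u_j$ and the remaining mass at $0$. Its mean is $x$, and
$$\int\|u\|^2d\rho_x=\frac W\ell\sum_j2^{j/2}\|v_j\|\le\frac{W^2}{\ell}.$$

As $x$ ranges over $X$, the vector $u_j$ takes at most $2^{2^{j+1}}$ values. Let $\pi$ give each of them mass $2^{-2^{j+2}}$, adding masses when points coincide. This uses total mass less than $1/2$, and the rest goes to $0$. Then
$$\mathrm{KL}(\rho_x\|\pi)\le\int\ln\frac1{\pi(\{u\})}\,d\rho_x\le\ln2\,\Big(1+4\sum_j2^jq_j\Big)\le4\ell.$$

(b) Let $k=\lceil\ell\rceil$. Let $\rho_x$ be the law of the average of $k$ independent vectors in $\{-D,D\}^n$, each with independent coordinates and mean $x$. Take $\pi=\rho_0$. A random sign with mean $r$ has relative entropy at most $r^2$ with respect to a fair sign. By data processing, $\mathrm{KL}(\rho_x\|\pi)\le k\|x\|^2/D^2\le4\ell$. Moreover,
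$$\int\|u\|_C^2\,d\rho_x\le\|x\|_C^2+\frac{D^2\operatorname{tr}C}{k}\le\nu^2+\frac{\sigma^2D^2}{\ell}.$$

(c) Write $x=\sum_i\omega_iv_i$ as a convex combination of the vertices, and let $q=\ell/(\ell+\ln M)$. Let $\rho_x$ put mass $q\omega_i$ at $v_i/q$ and mass $1-q$ at $0$. Define $\pi$ in the same way with $\omega_i=1/M$. Then $\mathrm{KL}(\rho_x\|\pi)\le q\ln M\le\ell$ and $\int\|u\|_C^2\,d\rho_x\le\nu^2/q$. ∎

The next lemma shows that the two noise potentials are stable.

**Lemma 2.** *If $\rho_*$ is the maximizer in $F_t(z)$, then replacing $S_t$ by $S_t+\phi$ increases $F_t(z)$ by at most $\alpha\ln\int e^\phi d\rho_*$. Moreover, $G(0)\le W\eta/2$. For all $y$, all $C\in\mathcal S$ and all $v$ with $\|v\|\le\tau$,*
$$\operatorname{tr}\big(C\nabla^2G(y)\big)\le\frac W\eta,\qquad \nabla^2G(y+v)\preceq e^{3/2}\Big(\nabla^2G(y)+\frac{W}{n\eta}I\Big).\tag{9}$$

*Proof.* The objective in $F_t(z)$ equals a constant minus $\alpha\,\mathrm{KL}(\rho\|\pi')$, where $\pi'$ is an exponential tilt of $\pi$. By Fact 3 its value at $\rho$ is at most $F_t(z)-\alpha\,\mathrm{KL}(\rho\|\rho_*)$. The first claim now follows from the Gibbs inequality $\int\phi\,d\rho-\mathrm{KL}(\rho\|\rho_*)\le\ln\int e^\phi d\rho_*$.

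In particular,
$$F_0(z+v)\le F_0(z)+\alpha\ln\int e^{\langle v,u\rangle/\alpha}d\rho_*.$$
The support of $\pi$ is bounded, so Hoeffding's lemma turns this into a uniform quadratic upper bound. Hence $\nabla F_0$ is Lipschitz. Comparing second-order terms gives $\nabla^2F_0(z)\preceq\alpha^{-1}\int uu^\top d\rho_*$ for almost all $z$. By (4),
$$\operatorname{tr}(C\nabla^2F_0)\le h:=\frac{W^2}{\alpha\ell}=\frac W\eta.$$
Gaussian averaging gives the first part of (9). With $C=I$, the Laplacian of $F_0$ is at most $h$. The heat equation then gives $G(0)\le F_0(0)+h\eta^2/2\le W\eta/2$.

For the second part of (9), fix a unit vector $a$. Put $\varphi_0=a^\top\nabla^2F_0\,a\in[0,h]$ and $\varphi=a^\top\nabla^2G\,a$. Hölder's inequality with exponents $K/(K-1)$ and $K$ yields
$$\varphi(y+v)=\mathbb E\Big[\varphi_0(y+\eta\gamma)\,e^{\langle v,\gamma\rangle/\eta-\|v\|^2/(2\eta^2)}\Big]\le\varphi(y)^{1-1/K}h^{1/K}e^{K\tau^2/(2\eta^2)}.$$
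The last factor is at most $e^{1/2}$ by (6). Since $n^{1/K}\le e$, we also have $\varphi(y)^{1-1/K}h^{1/K}\le e\,(\varphi(y)+h/n)$. ∎

It is convenient to analyse a *corrected run*, in which the budget is ignored and rare failures are repaired. Let $P_t$ be the probability, given the past and $i_t$, that one test vector has $\|\cdot\|_{H_t}\ge\theta_t$. The corrected run makes a cut step whenever $P_t\ge3/4$ and a gradient step whenever $P_t\le1/4$. Otherwise it follows the test. It also replaces the anchor of minibatches of size $b$ by $s_t$ whenever that anchor is farther than $6\sqrt{n/b}$ from $s_t$.

**Lemma 3.** *With probability at least $1-e^{-\ell}$ no correction changes the run. In the corrected run, every gradient step has $\|s_t\|_{H_t}<2\theta_t$. On such a step the error $\zeta_t=m_t-s_t$ satisfies, conditionally on everything up to and including the test,*
$$\|\zeta_t\|\le\tau,\qquad \mathbb E\zeta_t\zeta_t^\top\preceq\frac{2C_t}K,\qquad \mathbb Ed_td_t^\top\preceq\frac{6C_t}K,\qquad \mu_t:=\mathbb Ed_t=-\mathbb E\zeta_t.\tag{10}$$

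*Proof.* By Hoeffding's inequality a given test is overruled with probability at most $e^{-K/8}$.

By (5), a minibatch gradient of size $b$ lies within $r=2\sqrt{n/b}$ of $s_t$ with probability at least $3/4$. Except with probability $e^{-K/8}$, more than half of the $K$ vectors do so. In that case the anchor's ball has radius at most $2r$ and contains one of these vectors, so the anchor is within $3r$ of $s_t$. The total probability of a correction is at most $2Te^{-K/8}\le e^{-\ell}$.

Suppose that $a:=\|s_t\|_{H_t}\ge2\theta_t$, and let $v=H_ts_t/a$. For $x\sim p_t$ we can write $v=\mathbb E[(x-x_t)Z]$, where $Z=\langle s_t,x-x_t\rangle/a$ has $\mathbb EZ^2=1$. Hence $\|v\|_{C_t}\le\nu$. A test vector $g$ satisfies
$$\|g\|_{H_t}\ge\langle g,v\rangle=a+\langle g-s_t,v\rangle.$$
The last term has variance at most $\nu^2/b_t\le\kappa^2\theta_t^2$. So $P_t\ge1-\kappa^2$, and the step is a cut step.

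On a gradient step $\|\hat s_t-s_t\|\le6\sqrt n$, which gives $\|\zeta_t\|\le\tau$. If $m_t\ne g_t$, then $\|g_t-s_t\|>6\sqrt{Kn}$. The latter event is independent of $\hat s_t$ and has probability at most $1/(36K^2)$. The anchor is either $s_t$ or one of $K$ single calls, so $\mathbb E(\hat s_t-s_t)(\hat s_t-s_t)^\top\preceq KC_t$. Therefore
$$\mathbb E\zeta_t\zeta_t^\top\preceq\frac{C_t}K+\frac{KC_t}{36K^2}\preceq\frac{2C_t}K.$$
The claims about $d_t$ follow from $d_t=(g_t-s_t)-\zeta_t$. ∎

Lemmas 4–6 concern the corrected run. Let $\mathcal G$ and $\mathcal C$ be the sets of gradient steps and cut steps. Fix a minimizer $x_*$ and put $Q^\circ=(1-\delta)x_*+\delta Q$. On $Q^\circ$ we have $f\le f_*+\delta B$. The centroid $x^\circ=(1-\delta)x_*$ of $Q^\circ$ is the mean of some $\rho^\circ\in\mathcal R$. Write $\mathbb E^\circ$ for the uniform average over $x\in Q^\circ$.

For an accepted cut define
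$$\mathrm{gain}_t=\tfrac1{50}\mathbf 1\{\|g_t\|_{H_t}\ge\theta_t\},\qquad \mathrm{cost}_t=\frac{\delta B+\mathbb E^\circ|\langle g_t-s_t,x-x_t\rangle|}{\theta_t}.$$
Both quantities are zero on all other steps. For $t\in\mathcal G$ define
$$\Delta_t=G(y_t-\zeta_t)-G(y_t)+\langle\zeta_t,x_t\rangle\ge0.$$

**Lemma 4.** *Every realization satisfies*
$$\sum_{t\in\mathcal G}\langle s_t,x_t-x^\circ\rangle\le\lambda nK+9W\eta+\lambda E_1+E_2,$$
*where*
$$E_1=\sum_{t\in\mathcal G}\frac{6\|s_t\|_{H_t}^2}{\lambda^2}+\sum_{t\in\mathcal C}(\mathrm{cost}_t-\mathrm{gain}_t),$$
$$E_2=\sum_{t\in\mathcal G}\Big(\langle\zeta_t,x^\circ-x_t\rangle+\Delta_t+\alpha\ln\int e^{\psi_t}d\rho_t-\alpha\int\psi_t\,d\rho^\circ\Big).$$

*Proof.* On a cut step, bound $U_{t+1}$ by the value at $(y_t,z_t)$. Marginals of $p_t$ are log-concave, so the second part of (8) gives
$$U_{t+1}-U_t\le-\lambda\,\mathrm{gain}_t.$$

On a gradient step, bound $U_{t+1}$ by the value at $(y_t-\zeta_t,z_t)$. This separates the subgradient from its error, although the method knows neither. Indeed,
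$$A_{t+1}(-y_t+\zeta_t-z_t)=A_t(-y_t-z_t-s_t).$$
By Lemma 3, $\|s_t\|_{H_t}\le2\kappa\lambda\le\lambda/2$. The first part of (8) and Lemma 2 then give
$$U_{t+1}-U_t\le-\langle s_t+\zeta_t,x_t\rangle+\frac{6\|s_t\|_{H_t}^2}{\lambda}+\Delta_t+\alpha\ln\int e^{\psi_t}d\rho_t.$$
Taking $y=z=0$ shows that $U_0\le W\eta/2$.

For a lower bound on $U_T$, restrict the integral in $A_T$ to $Q^\circ$, whose relative volume is $e^{-nK}$. Jensen's inequality gives
$$A_T(-y-z)\ge-\langle y+z,x^\circ\rangle-\mathbb E^\circ L_T-\lambda nK.$$
Using $\rho^\circ$ in the other two functions gives
$$G(y)\ge\langle y,x^\circ\rangle-4\alpha\ell,\qquad F_T(z)\ge\langle z,x^\circ\rangle+\alpha\int S_T\,d\rho^\circ-4\alpha\ell.$$
The terms in $y$ and $z$ cancel, and $\alpha\ell=W\eta$. Hence
$$U_T\ge-\mathbb E^\circ L_T+\alpha\sum_{t\in\mathcal G}\int\psi_t\,d\rho^\circ-\lambda nK-8W\eta.$$

Finally, $\langle s_t,x-x_t\rangle\le f(x)-f(x_t)\le\delta B$ for $x\in Q^\circ$. Therefore
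$$\mathbb E^\circ L_T\le\sum_{t\in\mathcal G}\langle s_t+\zeta_t,x^\circ\rangle+\lambda\sum_{t\in\mathcal C}\mathrm{cost}_t.$$
Comparing the two bounds on $U_T$ proves the lemma. ∎

The random threshold is chosen so that the cuts pay for all large subgradients. This is what removes the Lipschitz constant.

**Lemma 5.** *With probability at least $1-2e^{-\ell}$, we have $E_1+\kappa|\mathcal C|\le3nK$.*

*Proof.* Let $\mathbb E_t$ denote expectation given everything before $i_t$ is drawn. Let $q_t$ be the corresponding conditional probability of a cut step, and put $a_t=\|s_t\|_{H_t}$. Define $Y_t=6a_t^2/\lambda^2$ for $t\in\mathcal G$ and $Y_t=\mathrm{cost}_t+\kappa$ for $t\in\mathcal C$.

If $a_t\ge2\kappa\lambda$, Lemma 3 excludes a gradient step. Otherwise the same lemma gives
$$q_t\ge\mathbb P_t\{2\theta_t\le a_t\}\ge\frac{a_t^2}{4\kappa^2\lambda^2}-\frac1T.$$
So gradient steps contribute at most $24\kappa^2(q_t+1/T)$ to $\mathbb E_tY_t$.

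Now condition also on $i_t$ and the test vectors, and suppose that a cut step is made. We have $\delta B\le\kappa\theta_t$ by (6), and $\nu/\sqrt{b_t}\le\kappa\theta_t$. The vector $g_t$ is fresh, so the conditional mean of $\mathrm{cost}_t$ is at most $2\kappa$. Acceptance implies $\|g_t-s_t\|\le15\sqrt{n/b_t}$, so $\mathrm{cost}_t\le16\kappa\sqrt n$ always.

On a cut step $P_t>1/4$. The cut is accepted whenever $\|g_t-s_t\|\le3\sqrt{n/b_t}$, which has probability at least $8/9$. Hence $\mathrm{gain}_t=1/50$ with probability at least $1/4-1/9>1/8$.

Altogether,
$$0\le Y_t\le\sqrt n,\qquad \mathbb E_tY_t\le4\kappa q_t+\frac1T,\qquad \mathbb E_t\,\mathrm{gain}_t\ge\frac{q_t}{400}.$$
By Fact 4(ii) and (iii),
$$E_1+\kappa|\mathcal C|=\sum_t(Y_t-\mathrm{gain}_t)\le\Big(8\kappa-\frac1{800}\Big)\sum_tq_t+2+\sqrt n\,\ell+\frac{\ell}{50}\le3nK.\qquad∎$$

**Lemma 6.** *With probability at least $1-4e^{-\ell}$, we have $E_2\le34W\eta$.*

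*Proof.* Expectations are conditional as in (10), and all terms are set to zero on cut steps. Split the summand of $E_2$ into four parts:
$$\langle\zeta_t+\mu_t,x^\circ-x_t\rangle,\qquad \Delta_t,\qquad \alpha\ln\!\int\! e^{\psi_t}d\rho_t+\langle\mu_t,x_t\rangle,\qquad -\alpha\!\int\!\psi_t\,d\rho^\circ-\langle\mu_t,x^\circ\rangle.$$

The first part is a martingale difference. It is bounded by $2\tau\nu$ and has conditional variance at most $2\nu^2/K$. Recall that $\tau\sqrt\ell\le\eta$ and $\nu\sqrt\ell\le2W$. By Fact 4(iv) its sum is at most
$$2\nu\eta\sqrt\ell+\tfrac43\tau\nu\ell\le7W\eta.$$

For the second part, use Taylor's formula with (7), (9), (10) and (5). We get $\Delta_t\le W\tau^2/(2\eta)$ and
$$\mathbb E\Delta_t\le\frac{e^{3/2}}K\operatorname{tr}\Big[C_t\Big(\nabla^2G(y_t)+\frac W{n\eta}I\Big)\Big]\le\frac{9W}{K\eta}.$$
Since $T/K=\eta^2$, Fact 4(ii) bounds the sum by $19W\eta$.

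For the last two parts, let $\rho\in\mathcal R$ have mean $x$ and be fixed before the step. The inequality for $e^\psi$, together with (4) and (10), gives
$$\mathbb E\int e^{\pm\psi_t}d\rho\le1\mp\frac{\langle\mu_t,x\rangle}\alpha+\frac{3W^2}{K\alpha^2\ell}\le\exp\Big(\mp\frac{\langle\mu_t,x\rangle}\alpha+\frac{3\ell}T\Big).$$
Take the upper sign with $\rho=\rho_t$. Take the lower sign with $\rho=\rho^\circ$, and use $\exp(-\int\psi_t\,d\rho^\circ)\le\int e^{-\psi_t}d\rho^\circ$. By Fact 4(i), each of the two sums is at most $\alpha(3\ell+\ell)=4W\eta$. ∎

**Theorem 1.** *Let (2) hold, let $\varepsilon>0$ and $\beta\in(0,1)$, and let $W$ be an admissible width. Then Algorithm 1 returns an $(\varepsilon,\beta)$-solution of (1) after at most*
$$6KT=O\Big(\frac{W^2}{\varepsilon^2}+\frac{n\nu}\varepsilon\Lambda^{5/2}+n\Lambda^4\Big)$$
*oracle calls. In particular, if $C(x)\preceq\Sigma$ for all $x$, the first term is $O\big((w^2+\nu^2\ln(10/\beta))/\varepsilon^2\big)$.*

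*Proof.* Iteration $t$ uses at most $(K+1)b_t+2K$ calls, and
$$b_t\le1+\frac{c_0n^2K^2\nu^2}{\varepsilon^2T\,i_t}.$$
By Fact 4(ii), with probability at least $1-e^{-\ell}$ we have $\sum_t1/i_t\le2(1+\ln T)+\ell\le K$. On this event $\sum_tb_t\le2T$ by the choice of $T$, so the budget $6KT$ is not exceeded.

This event and the events of Lemmas 3, 5 and 6 hold together with probability at least $1-8e^{-\ell}>1-\beta$. On their intersection the actual run coincides with the corrected one. Convexity gives $f(x_t)-f_*\le\langle s_t,x_t-x^\circ\rangle+\delta B$. By Lemmas 4–6 and (6),
$$\sum_{t\in\mathcal G}\big(f(x_t)-f_*\big)+\kappa\lambda|\mathcal C|\le\delta BT+4\lambda nK+43W\eta\le0.6\,\varepsilon T.$$
Since $\kappa\lambda\ge\varepsilon$, the set $\mathcal G$ is nonempty and
$$\sum_{t\in\mathcal G}\big(f(x_t)-f_*\big)\le\varepsilon\,(T-|\mathcal C|)=\varepsilon|\mathcal G|.$$
By convexity the output has error at most $\varepsilon$. The last claim is Lemma 1(a). ∎

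**Corollary 1** (fixed batch size). *An $(\varepsilon,\beta)$-solution can be found with $O(n^2\Lambda^5)$ minibatch gradients of size $r=\lceil W^2/(n^2\Lambda^5\varepsilon^2)\rceil$. It can also be found with $O(n\Lambda^4)$ minibatch gradients of size $r=\lceil(\nu^2+W^2/n)/\varepsilon^2\rceil$.*

*Proof.* Averaging $r$ calls replaces $\mathcal S,\nu,W$ by $\mathcal S/r,\ \nu/\sqrt r,\ W/\sqrt r$. Apply Theorem 1 to the averaged oracle and use $\nu\le2W$. ∎

Under the hypotheses of [Gladin, Zaynullina, 2020], the first option keeps their number of iterations and divides their batch size by $n^2$, up to logarithms and rounding.

## Lower bound

Linear objectives already force the leading term. The argument is a standard Bayesian one. For expected error, the corresponding width bound appears in [Yang, Yuan, 2026].

**Theorem 2.** *Fix any convex body $Q$ and any $\Sigma\succ0$, and let $w,\nu$ be as in case (a). Let $\beta\le10^{-3}$ and $B\ge10^3\varepsilon$. Suppose that a method uses at most $N$ calls and returns an $(\varepsilon,\beta)$-solution for every linear $f$ of range at most $B$ with noise $\mathcal N(0,\Sigma)$. Then*
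$$N\ge\max\Big\{\frac{w^2}{50\,\varepsilon^2},\ \frac{\nu^2}{18\,\varepsilon^2}\ln\frac1{4\beta}\Big\}.$$

*Proof.* Change variables so that $\Sigma=I$, and take $f(x)=-\langle v,x\rangle$. The replies do not depend on the queries. By sufficiency, the output $\hat x$ is a randomized function of one observation with law $\mathcal N(v,I/N)$.

Suppose that $N\le N_0:=w^2/(50\varepsilon^2)$. We may give the method an observation $Y\sim\mathcal N(v,I/N_0)$ instead, since it can add noise itself. Draw $v\sim\mathcal N(0,I/N_0)$. Splitting $v=Y/2+(v-Y/2)$ gives
$$v=\frac{5\varepsilon}{w}(\gamma_1+\gamma_2),$$
where $\gamma_1,\gamma_2$ are standard Gaussian vectors and $\gamma_2$ is independent of $(\gamma_1,\hat x)$.

The error of $\hat x$ is $5\varepsilon Z/w$ and the range of $f$ is $5\varepsilon R/w$, where
$$Z=\max_{x\in Q}\langle\gamma_1+\gamma_2,x-\hat x\rangle,\qquad R=\max_{x,y\in Q}\langle\gamma_1+\gamma_2,x-y\rangle.$$
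Here $0\le Z\le R$, $\mathbb EZ\ge(\sqrt2-1)w$ and $\mathbb ER=2\sqrt2\,w$. The Gaussian Poincaré inequality gives $\operatorname{Var}R\le2\nu^2$. Since $Q$ contains a segment of length $\nu$, we have $w\ge0.398\,\nu$. Hence $\mathbb ER^2\le21w^2$.

By the Paley–Zygmund and Markov inequalities,
$$\mathbb P\{Z>w/5,\ R\le200w\}\ge\frac{0.214^2}{21}-\frac{21}{200^2}>10^{-3}.$$
So the method fails with probability greater than $\beta$ on some objective of range at most $10^3\varepsilon$. This contradiction proves the first bound.

For the second bound, let $a$ be the unit direction of a diameter of $Q$, and take $v=\pm3\varepsilon a/\nu$. Both objectives have range $3\varepsilon$, and no point is $\varepsilon$-optimal for both. The relative entropy between the two laws of the replies is $18N\varepsilon^2/\nu^2$. The Bretagnolle–Huber inequality [Tsybakov, 2009] bounds the sum of the two error probabilities of any test from below by $\frac12e^{-\mathrm{KL}}$. Thus $2\beta\ge\frac12\exp(-18N\varepsilon^2/\nu^2)$. ∎

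## Example: logistic regression

We compare the guarantees on a classification problem. No numerical experiment is reported. Let $\xi=(a,y)$, where $a\in\mathbb R^n$ is a feature vector and $y\in\{-1,1\}$ is a label. Consider
$$\min_{\|x\|_1\le R}\ \mathbb E\ln\big(1+e^{-y\langle a,x\rangle}\big)+\varphi(x).$$
The penalty $\varphi$ is continuous and convex. It may be arbitrarily steep and is known only through the oracle. Assume only that the features are standardized, so that $\mathbb Ea_i^2\le1$.

The gradient of the sample loss is $a$ times a number in $[-1,1]$. Hence (2) holds with $\mathcal S=\{C\succeq0:C_{ii}\le1\}$, and $\nu=2R$. Case (c) with $M=2n$ gives
$$N=O\Big(\frac{R^2\ln(2n/\beta)}{\varepsilon^2}\Big)+\widetilde O\Big(\frac{nR}\varepsilon+n\Big).$$

Here $\sigma^2$ can be of order $n$. Even for bounded features, the ellipsoid and Vaidya guarantees have leading terms $\widetilde O(n^3R^2/\varepsilon^2)$ and $\widetilde O(n^2R^2/\varepsilon^2)$. Any guarantee with leading term $\sigma^2D^2/\varepsilon^2$ would still give order $nR^2/\varepsilon^2$. Theorem 2 with $\Sigma=I$ shows that our leading term is optimal for convex objectives with this feasible set and this family of covariances.
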